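# Inference on the Rank of a High-Dimensional Genetic Covariance Matrix Without a Parametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the rank $q$ of a variance component can be learned when the number of traits $p$ is proportional to the sample size. We give a statistic $\hat q$, the value of a convex program, that is an asymptotic lower confidence bound for $q$ uniformly over all genetic and residual covariance matrices. Suppose that the nonzero genetic eigenvalues, measured relative to the residual covariance, lie in a compact set away from zero. Then $\hat q$ falls short of $q$ by at most $p^{\omega+o(1)}$, where $\omega<1$ is a harmonic measure in an explicit planar domain. The rank may be proportional to $p$, and the sample eigenvalues need show no separation. No procedure invariant under linear transformations of the traits has a smaller exponent, even if it is told the set and the limiting spectrum. For spectra that decay polynomially to zero, the same confidence bound attains the optimal logarithmic rate. The results cover balanced nested designs in which the two relevant mean squares are nonsingular. The lower bounds come from continuing the Wishart likelihood to complex covariance matrices.

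## 1 Introduction

Multi-trait mixed models split the covariance of $p$ measured traits into genetic and environmental parts. In the balanced full-sibling design, with $I$ families of size $J$, the trait vectors are

$$Y_{ij}=\mu+a_i+e_{ij},\qquad a_i\sim N(0,\Sigma_1),\quad e_{ij}\sim N(0,\Sigma_2).$$

The between-family and within-family mean squares are independent scaled Wishart matrices. They have $n_1=I-1$ and $n_2=I(J-1)$ degrees of freedom, and means $\Sigma_2+J\Sigma_1$ and $\Sigma_2$. We study the rank of $\Sigma_1$ in the following canonical form.

**Model VC.** We observe independent $S_1,S_2$ with $n_rS_r\sim W_p(n_r,\Gamma_r)$, where $\Gamma_1\succeq\Gamma_2\succ0$ are unknown. The target is $q=\operatorname{rank}(\Gamma_1-\Gamma_2)$.

Call the eigenvalues $t_1,\dots,t_p\ge1$ of $\Gamma_2^{-1}\Gamma_1$ the *population roots*, and the eigenvalues $\ell_1,\dots,\ell_p$ of $S_2^{-1}S_1$ the *sample roots*. Then $q=\#\{i:t_i>1\}$, and the law of the sample roots depends only on the population roots. A procedure is *invariant* if it is unchanged by nonsingular linear transformations of the traits, or equivalently if it is a function of the sample roots.

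When $p$ is comparable to $n_1$, the null and nonnull roots can merge into a single bulk of sample roots, so that there is no cluster to count. We show that $q$ can still be recovered with polynomially small error relative to $p$, and we find the exact exponent. It is the probability that a planar Brownian motion started at $1$ hits the set containing the nonnull roots before it leaves a domain $\Omega_H$, determined by the design and the limiting spectrum $H$.

The exponent is exact because two facts meet at the boundary of $\Omega_H$. Outside the domain, the Stieltjes transform of the population roots can be measured to precision $p^{-1+o(1)}$. Inside it, one population root can be moved to a complex location at bounded statistical cost.

### 1.1 Motivation from quantitative genetics

The additive genetic covariance matrix $G$ is approximately a multiple of $\Sigma_1$. The response to a selection gradient $\beta$ is $G\beta$ [14], so $p-q$ counts the trait combinations that cannot respond to selection. How many genetic dimensions a data set supports is a long-standing question [10].

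In high dimensions the available answers disagree. Counting zero REML eigenvalues is substantially biased [18]. Johnstone, Wu and Xie [12] instead fit a parametric eigenvalue curve by the method of moments. On rice expression data they report a null fraction of $0.14$, against $0.30$ for REML. Their theory requires the parametric form to be correct and the components to be simultaneously diagonalizable by an orthogonal matrix. We ask what can be concluded with neither assumption.

### 1.2 Related work

Classical rank tests for variance components [1] keep $p$ fixed. In high dimensions, Fan and Johnstone [8] describe MANOVA spectra, and Xie and Johnstone [25] develop nonparametric shrinkage for the component matrices. Results on spiked Fisher matrices [23, 24] and on exact separation [2] allow roots to be counted when their sample counterparts detach from the null bulk. Below the separation threshold, [17, 11, 5] study the detection of a fixed number of spikes. For a single covariance matrix, [7, 13] estimate the whole spectrum consistently, with at best logarithmic guarantees in the proportional regime.

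We borrow several ideas. The convex inversion of a limiting spectral equation follows El Karoui [7]; limit theory for general Fisher matrices is in [26]. Minimizing a functional over all distributions that fit the data is Donoho's one-sided inference [6]. Moitra and Saks [15] and Polyanskiy and Wu [20] combine convex duality with complex analysis to find rates in mixture problems. Second moments of likelihood ratios averaged over spike directions are standard; see [19].

The main new tool is Lemma 5, which constructs complex perturbations reaching every point of $\Omega_H$ for a general bulk. Proposition 6 converts them into real priors that cannot be distinguished.

### 1.3 Outline of paper

Section 2 defines the estimator, states the results and applies them to the eigenvalue models of [12]. Section 3 collects background, and Section 4 contains the proofs.

*Notations.* We write $\|\cdot\|$ for the operator norm of a matrix or the total variation norm of a measure, and $\|f\|_E=\sup_E|f|$. The upper half-plane is $\mathbb C^+$. Lists of roots are unordered and keep multiplicities, and $\cup$ joins lists. Constants $c,C>0$ do not depend on $p$ and may change from line to line.

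## 2 Model and main results

**Assumption 1.** As $p\to\infty$, $\gamma_1:=p/n_1\to y_1\in(0,1)$ and $\gamma_2:=p/n_2\to y_2\in[0,1)$. We allow $n_2=\infty$, meaning $S_2=\Gamma_2$.

This is in force throughout. The next assumption is used for accuracy but not for validity.

**Assumption 2.** The measure $H_p=p^{-1}\sum_i\delta_{t_i}$ converges weakly to a compactly supported probability measure $H$.

### 2.1 The estimator

For a probability measure $F$ on $[1,\infty)$ and for $x\in\mathbb C^+$, define

$$\psi_F(z)=\int\frac{z\,dF(t)}{z-t},\qquad \hat\psi(x)=\frac1p\sum_{i=1}^p\frac{x}{x-\ell_i},\qquad \hat z(x)=\frac{x\,(1-\gamma_2\hat\psi(x))}{1-\gamma_1+\gamma_1\hat\psi(x)}.$$

The last denominator is nonzero because $\operatorname{Im}\hat\psi<0$. Put

$$L=\log p,\qquad \Delta_p=e^{\sqrt L},\qquad \mathcal X=\{x:|x|\le L,\ \operatorname{Im}x\ge1/L\}.$$

Call $F$ *compatible* if

$$|\psi_F(\hat z(x))-\hat\psi(x)|\le\Delta_p/p\qquad\text{for all }x\in\mathcal X\text{ with }\operatorname{Im}\hat z(x)\ge1/L. \tag{1}$$

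Our statistic is the smallest compatible rank,

$$\hat q=p\,\inf\{F((1,\infty)):F\text{ is compatible}\},$$

with $\hat q=0$ if no $F$ is compatible. The objective is linear in $F$ and the constraints are convex.

### 2.2 Main results

Let $H$ be a compactly supported measure on $[1,\infty)$ with total mass in $(0,1]$. Let $\rho_H(z)$ be the largest eigenvalue of

$$M_H(z)=\int\begin{pmatrix}y_1t^2&\sqrt{y_1y_2}\,t|z|\\ \sqrt{y_1y_2}\,t|z|&y_2|z|^2\end{pmatrix}\frac{dH(t)}{|z-t|^2},$$

with $\rho_H(z)=\infty$ if the integral diverges. Equivalently, $\rho_H(z)$ is the norm on $L^2(H)$ of the operator with kernel

$$\frac{y_1tt'+y_2|z|^2}{|z-t|\,|z-t'|}. \tag{2}$$

For a compact set $K\subset(1,\infty)$, define

$$\Omega_H=\{z\in\mathbb C:\rho_H(z)>1\},$$

$$\omega(H,K)=\mathbb P\big(\text{planar Brownian motion from }1\text{ hits }K\text{ before leaving }\Omega_H\big).$$

We set $\omega=0$ if $1\notin\Omega_H$. Lemma 2 shows that $\omega<1$ always.

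**Theorem 1 (Main result).** *Under Model VC and Assumption 1:*

*(a) $\inf_{\Gamma_1,\Gamma_2}\mathbb P(\hat q\le q)\to1$.*

*Now let $K\subset(1,\infty)$ be compact and nonempty, let $H$ be a probability measure on $\{1\}\cup K$, and put $\omega=\omega(H,K)$.*

*(b) If Assumption 2 holds and all but $p^{o(1)}$ of the population roots lie in $\{1\}\cup K$, then for every $\epsilon>0$,*

$$\mathbb P\big(q-p^{\omega+\epsilon}\le\hat q\le q\big)\to1 .$$

*(c) If $\omega>0$, there are integers $q_p$ and priors $\Pi_0,\Pi_1$ on lists of $p$ roots in $\{1\}\cup K$ such that:*

- *$H_p\to H$ uniformly over the supports of both priors;*
- *$q=q_p$ under $\Pi_0$, and $q\le q_p-p^{\omega-o(1)}$ under $\Pi_1$;*
- *the total variation distance between the two laws of the sample roots tends to zero.*

**Remark 1 (Optimality).** By (c), every invariant estimator errs by at least $p^{\omega-o(1)}$, with probability at least $1/2-o(1)$, along some sequence covered by (b). Likewise, every invariant lower confidence bound of level $1-\alpha_0$ falls short by this amount with probability at least $1-\alpha_0-o(1)$. These competitors may use $H$ and $K$. The statistic $\hat q$ uses neither, so it has the optimal exponent for all pairs $(H,K)$ at once.

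**Remark 2 (Testing dimension).** Rejecting the hypothesis $q\le q_0$ when $\hat q>q_0$ gives a test whose size tends to zero uniformly. Under (b), its power tends to one once $q>q_0+p^{\omega+\epsilon}$. Without assumptions, only this direction of inference is possible, because full-rank parameters are dense and the law of the data is continuous in total variation.

**Remark 3 (Invariance).** Take $\Gamma_2=\mathrm{Id}$ and give $\Gamma_1$ Haar-distributed eigenvectors. The law of $(S_1,S_2)$ given the eigenvalues of $S_1$ is then free of the roots. So (c), applied with $n_2=\infty$, gives a lower bound for *all* procedures, with the exponent computed at $y_2=0$. In particular, $\hat q$ has the optimal exponent among all procedures when $y_2=0$.

The second theorem treats spectra with no gap above $1$. For $A,\kappa>0$, consider the condition

$$\#\{i:1<t_i\le1+\delta\}\le Ap\delta^\kappa+p^{3/4}\qquad\text{for all }\delta>0. \tag{3}$$

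**Theorem 2.** *Under Model VC and Assumption 1:*

*(a) If Assumption 2 and (3) hold, then $\mathbb P\big(q-Cp(\log p)^{-2\kappa}\le\hat q\le q\big)\to1$ for some $C$.*

*(b) Let $H$ be a compactly supported probability measure on $[1,\infty)$ with an atom at $1$. Suppose that $H((1,1+\delta])\le A\delta^\kappa$ for all $\delta$, and that $dH\ge c_0(t-1)^{\kappa-1}dt$ on some interval $(1,1+\delta_0)$, with $c_0>0$. Then there is $c>0$ with the following property. For any lower confidence bounds $\tilde q$ of level $1-\alpha_0$ in Model VC, invariant or not, some parameter sequence satisfying Assumption 2 and (3) has*

$$\liminf_{p\to\infty}\ \mathbb P\big(\tilde q\le q-cp(\log p)^{-2\kappa}\big)\ge1-\alpha_0 .$$

### 2.3 Examples

The three decay models of [12] illustrate three regimes. Suppose that $\Sigma_2=\mathrm{Id}$, unknown to the statistician, and that $\Sigma_1$ has eigenvalues $g(i/p)$, so that $t_i=1+Jg(i/p)$. The lower bounds below refer to sequences with the same limit $H$.

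**Step function.** Here $K$ is finite, and Brownian motion does not hit points, so $\omega=0$. The bound $\hat q$ is within $p^{o(1)}$ of $q$. This nearly matches the parametric rate, with no knowledge of the number of steps or of the step form.

**Exponential decay, $g(x)=\tau e^{-\theta x}$.** The rank is full, and $K=[a,b]$ with $a=1+J\tau e^{-\theta}$. The entries of $M_H(z)$ increase on $[1,a)$, so $\omega>0$ exactly when $\rho_H(1)>1$. In that case $p^{\omega+o(1)}$ of the dimensions cannot be certified by an invariant procedure.

**Polynomial decay, $g(x)=\tau(1-\theta x)_+^k$ with $\theta>1$.** Theorem 2 applies with $\kappa=1/k$. For the quadratic model fitted to the rice data, the null fraction can be bounded above to within order $1/\log p$ and no better. The rate under a correct parametric specification is $1/p$.

**Rank $o(p)$.** Here $H=\delta_1$, and the exponent has a closed form. With $\sigma^2=y_1+y_2-y_1y_2$, the domain is the disc $|(1-y_2)z-1|<\sigma$. Its right endpoint $t_+=(1+\sigma)/(1-y_2)$ is the separation threshold of [23]. Let $K=[a,b]$ with $a<t_+\le b$. A Möbius map onto the unit disc sends $1$ to $0$ and $[a,t_+)$ to a slit $[r,1)$. The classical formula for a radial slit [21] gives

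$$\omega=\frac2\pi\arcsin\frac{1-r}{1+r},\qquad r=\frac{\sigma(a-1)}{y_1+y_2a}.$$

At the aspect ratios of the rice data, $y_1=100/135$ and $y_2=100/272$, the threshold is $t_+\approx3.03$. Yet $a=2$ gives $\omega\approx0.15$, and $a=4/3$ gives $\omega\approx0.41$.

### 2.4 Specialization to nested models

In a balanced nested design with any number of levels, consecutive mean squares are independent scaled Wishart matrices whose means differ by a multiple of one component. The theorems therefore apply to the rank of each component above the residual level, such as the sire component of a half-sib design. The other components are arbitrary and need not commute. In an unbalanced full-sibling design, one can form $S_1$ from the families of a single size. In both cases optimality refers to procedures based on the chosen pair of mean squares.

We do not treat $p\ge\min(n_1,n_2)$ or the optimal use of unbalanced data. We also leave open whether noninvariant procedures can improve on $\omega$ when $y_2>0$. The tolerance in (1) is chosen for the asymptotic theory and has not been calibrated for finite samples.

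## 3 Background

### 3.1 Harmonic measure and holomorphic functions

Let $B$ be planar Brownian motion. Almost surely it avoids any given point at positive times. Started at an endpoint of a circular arc, it hits the arc at arbitrarily small positive times [16]. We use the two-constants theorem [21] in the following form.

**Lemma 1.** *Let $D\ni1$ be open, let $B_0=1$, and suppose that the exit time $\tau$ from $D$ is finite almost surely. Let $f$ be holomorphic near $\bar D$ with $|f|\le b$ on $\bar D$. If $|f(B_\tau)|\le a\le b$ with probability at least $h\in(0,1)$, then for every $M>0$,*

$$|f(1)|\le a^hb^{1-h}\le M^{1-h}a+M^{-h}b .$$

Indeed, $\log|f(1)|\le\mathbb E\log|f(B_\tau)|$ by subharmonicity, and the second step is the arithmetic–geometric mean inequality.

We identify a list of $s$ complex numbers with the monic polynomial having those roots. A symmetric holomorphic function of the roots is then a holomorphic function of the list. We also use the fact that a proper holomorphic map $\mathbb C^s\to\mathbb C^s$ is open [22, Chapter 15].

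### 3.2 The domain $\Omega_H$

Put $\mathcal O_H=\{z\notin\mathbb R:\rho_H(z)<1\}$. This set is open and symmetric under conjugation.

**Lemma 2.**

*(i) $\Omega_H$ is open. Among measures on a fixed compact set, a compact subset of $\Omega_H$ lies in $\Omega_{H'}$ for all $H'$ weakly close to $H$.*

*(ii) $\Omega_H$ is bounded, and $\rho_H\le\max(y_1,y_2)<1$ on $\{\operatorname{Re}z\le0\}$.*

*(iii) $1-\omega(H,K)$ is the probability that $B$, started at $1$, visits $\mathcal O_H$ before $K$. This probability is positive.*

*Proof.* We have

$$\rho_H(z)=\sup_{0\le\vartheta<\pi/2}\int\frac{(\sqrt{y_1}\,t\cos\vartheta+\sqrt{y_2}\,|z|\sin\vartheta)^2}{|z-t|^2}\,dH(t).$$

This is jointly lower semicontinuous in $(z,H)$, which gives (i). For (ii), bound $\rho_H$ by $\operatorname{Tr}M_H$. The trace has limit at most $y_2$ at infinity, and $|z-t|^2\ge|z|^2+t^2$ when $\operatorname{Re}z\le0$.

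For (iii), move $z$ along a circle about $0$, away from the positive axis. Every $|z-t|$ increases, so $\rho_H$ decreases, and it does so strictly where it is finite.

Suppose that $1\in\Omega_H$, and let $\Omega^\circ$ be the component containing $1$. By this monotonicity, the interval $\{|z|:z\in\Omega^\circ\}$ lies in $\Omega^\circ$. Hence $\partial\Omega^\circ$ has at most two points on the positive axis, and almost surely the exit point $w$ of $B$ from $\Omega_H$ is not in $K$. If $1\notin\Omega_H$, take $w=1$.

In both cases $\rho_H(w)\le1$ and $\operatorname{Re}w>0$, so an open arc starting at $w$ lies in $\mathcal O_H$. By the strong Markov property, $B$ visits $\mathcal O_H$ immediately after it exits $\Omega_H$. This proves the identity. The probability is positive because $\mathcal O_H$ contains a neighbourhood of $\mathrm i$. ∎

## 4 Proof of main results

### 4.1 Proof of Theorem 1(a)

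By invariance take $\Gamma_2=\operatorname{diag}(1/(1+t_i))$ and $\Gamma_1=\mathrm{Id}-\Gamma_2$. Write $S_r=\Gamma_r^{1/2}W_r\Gamma_r^{1/2}$, where $W_r=Z_r^TZ_r/n_r$ and $Z_r$ has independent standard normal entries. If $n_2=\infty$, put $W_2=\mathrm{Id}$. Under Assumption 1, each fixed moment of

$$\Theta=\max_r\max(\|W_r\|,\|W_r^{-1}\|)$$

is bounded for large $p$ [3, 4].

Let $\mathcal X'=\{x:|x|\le2L,\ \operatorname{Im}x\ge1/(2L)\}$. Write $O_*(a)$ for a quantity of norm at most $L^Ca$, uniformly in $x\in\mathcal X'$ and in the population roots.

Put $R=(xS_2-S_1)^{-1}$. We have $S_1+S_2\succeq\Theta^{-1}\mathrm{Id}$, and the segment from $-1$ to $x$ is at distance at least $\operatorname{Im}x/|1+x|$ from $0$. Hence

$$\|R\|\le\frac{|1+x|}{\operatorname{Im}x}\,\Theta,\qquad \operatorname{Im}R=-(\operatorname{Im}x)\,RS_2R^*\preceq0. \tag{4}$$

Also $\hat\psi=p^{-1}\operatorname{Tr}(xS_2R)=1+p^{-1}\operatorname{Tr}(S_1R)$, so

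$$d\hat\psi=\frac xp\operatorname{Tr}\big(RS_2R\,dS_1-RS_1R\,dS_2\big).$$

The gradient of $\hat\psi$ in $(Z_1,Z_2)$ therefore has Euclidean norm $O_*(\Theta^4/p)$. With $\bar\psi=\mathbb E\hat\psi$, the Gaussian Poincaré inequality gives $\mathbb E|\hat\psi-\bar\psi|^2=O_*(p^{-2})$.

The mean value inequality on discs of radius $1/(2L)$ gives the same bound for $\mathbb E\|\hat\psi-\bar\psi\|_{\mathcal X}^2$. So the event

$$\mathcal E=\{\|\hat\psi-\bar\psi\|_{\mathcal X}\le\Delta_p^{1/2}/p\}$$

has probability at least $1-L^C/\Delta_p$, which tends to $1$ uniformly in the roots.

Put $\hat\alpha=1-\gamma_1+\gamma_1\hat\psi$ and $\hat\beta=x(1-\gamma_2\hat\psi)$, and denote their means by $\bar\alpha,\bar\beta$. Gaussian integration by parts in each row of $Z_r$ gives

$$\mathbb E[S_1R]=\Gamma_1\,\mathbb E\big[\hat\alpha R+n_1^{-1}RS_1R\big],\qquad \mathbb E[xS_2R]=\Gamma_2\,\mathbb E\big[\hat\beta R-x^2n_2^{-1}RS_2R\big].$$

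By the variance bound, the right sides equal $\bar\alpha\Gamma_1\mathbb ER$ and $\bar\beta\Gamma_2\mathbb ER$ up to $O_*(1/p)$. Let $r_i=\mathbb ER_{ii}/(1+t_i)$. Subtracting the two identities, and taking the trace of the second, gives

$$(\bar\beta-\bar\alpha t_i)\,r_i=1+O_*(1/p),\qquad \bar\psi=\frac{\bar\beta}{p}\sum_ir_i+O_*(1/p). \tag{5}$$

Together with (4), the first identity implies

$$|\bar\beta-\bar\alpha t_i|\ge c\,(1+t_i)\operatorname{Im}x/|1+x|. \tag{6}$$

It follows that $\bar\psi=p^{-1}\sum_i\bar\beta/(\bar\beta-\bar\alpha t_i)+O_*(1/p)$. On $\mathcal E$, the bound (6) lets us replace bars by hats with error $O_*(\Delta_p^{1/2}/p)$, which is below $\Delta_p/p$ for large $p$. Since $\hat z=\hat\beta/\hat\alpha$, the measure $H_p$ is compatible on $\mathcal E$. Hence $\hat q\le q$ there. ∎

### 4.2 An oracle inequality

**Lemma 3.** *Under Assumption 2, let $\mathcal C\subset\mathcal O_H$ be compact. For large $p$, on the event $\mathcal E$, every compatible $F$ satisfies $\|\psi_F-\psi_{H_p}\|_{\mathcal C}\le2\Delta_p/p$.*

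*Proof.* We show that $\hat z$ covers $\mathcal C\cap\mathbb C^+$, using a standard uniqueness argument for self-consistent equations. Fix $z\in\mathcal O_H\cap\mathbb C^+$. Since $\operatorname{Im}\psi_H(z)<0$, we may define nonzero numbers

$$\alpha=1-y_1+y_1\psi_H(z),\qquad\beta=z\alpha,\qquad x=x_H(z):=\frac{\beta}{1-y_2\psi_H(z)}.$$

Direct substitution shows that they solve

$$r(t)=\frac1{\beta-\alpha t},\qquad\frac1\alpha=1-y_1\int tr\,dH,\qquad\frac1\beta=\frac1x+y_2\int r\,dH. \tag{7}$$

For any solution of (7) with $r$ bounded on the support of $H$, put $v=-\operatorname{Im}r/|r|$. Let $\mathcal K$ be the operator on $L^2(H)$ with kernel $|r(t)r(t')|\,(y_1|\alpha|^2tt'+y_2|\beta|^2)$. Taking imaginary parts in (7) gives

$$\operatorname{Im}\alpha=-y_1|\alpha|^2\int t|r|v\,dH,\qquad v=\mathcal Kv+|r|\,|\beta/x|^2\operatorname{Im}x. \tag{8}$$

For the solution above, $\mathcal K$ has kernel (2), so $\|\mathcal K\|<1$. If $\operatorname{Im}x\le0$, the Neumann series would give $v\le0$ and hence $\operatorname{Im}\alpha\ge0$, which is false. So $x\in\mathbb C^+$.

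Let $(\psi',\alpha',\beta')$ be a subsequential limit of $(\bar\psi,\bar\alpha,\bar\beta)$ at this $x$. By (4)–(6), the function $r'=1/(\beta'-\alpha't)$ is bounded on the support of $H$ and has $\operatorname{Im}r'\le0$ there. Moreover

$$\psi'=\beta'\int r'\,dH=1+\alpha'\int tr'\,dH.$$

Thus $(\alpha',\beta')$ also solves (7), with $v'\ge0$. By (8), $v'\ge c$ and $\mathcal K'v'\le(1-c)v'$. Schur's test gives $\|\mathcal K'\|<1$.

Subtracting the two copies of (7) gives

$$(r-r')(t)=r(t)r'(t)\int(y_1\alpha\alpha'tt'+y_2\beta\beta')\,(r-r')(t')\,dH(t').$$

By the arithmetic–geometric mean inequality, $d=|r-r'|/|rr'|^{1/2}$ satisfies $d\le\frac12(\mathcal K+\mathcal K')d$. Hence $d=0$, and $\psi'=\psi_H(z)$.

So $\bar\psi\circ x_H\to\psi_H$ on $\mathcal O_H\cap\mathbb C^+$. The convergence is locally uniform because $|\bar\psi(x)|\le|x|/\operatorname{Im}x$. On $\mathcal E$, it follows that $\hat z(x_H(z))\to z$ locally uniformly.

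By Rouché's theorem, for large $p$ each point of $\mathcal C\cap\mathbb C^+$ equals $\hat z(x)$ for some $x$ appearing in (1). Apply (1) to both $F$ and $H_p$, and conjugate to cover the lower half-plane. ∎

**Lemma 4.** *Under Assumption 2, let $\mathcal C_0\subset\mathcal O_H$ be compact. There are a compact set $\mathcal C_1\subset\mathcal O_H\setminus\mathcal C_0$ and a constant $C$ such that, on $\mathcal E$ and for large $p$,*

$$0\le q-\hat q\le\sum_{i:\,t_i>1}g(t_i)^2+C\Delta_p\|g\|_{\mathcal C_1}^2 \tag{9}$$

*for every $g$ that is holomorphic on $(\mathbb C\cup\{\infty\})\setminus\mathcal C_0$, real on $\mathbb R$, and has $g(1)=1$.*

*Proof.* Let $\mathcal C_1$ be a cycle in $\mathcal O_H\setminus\mathcal C_0$ with winding number $1$ on $\mathcal C_0$ and $0$ off $\mathcal O_H$. For real $t$, Cauchy's formula gives

$$g(t)^2=g(\infty)^2-\frac1{2\pi\mathrm i}\oint_{\mathcal C_1}\frac{g(z)^2}{z-t}\,dz .$$

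Since $g^2\ge0$ on $\mathbb R$, Lemma 3 shows that every compatible $F$ satisfies

$$pF(\{1\})\le p\int g^2\,dF\le p\int g^2\,dH_p+C\Delta_p\|g\|_{\mathcal C_1}^2 .$$

The null roots contribute exactly $p-q$ to $p\int g^2dH_p$. Taking the supremum over $F$ gives (9). ∎

### 4.3 Proofs of the upper bounds

*Proof of Theorem 1(b).* Fix $0<h<1-\omega$. By Lemma 2(iii), there are a compact, conjugation-symmetric $\mathcal C_0\subset\mathcal O_H$ and a closed neighbourhood $K'$ of $K$ such that $B$ hits $\mathcal C_0$ before $K'$ with probability at least $h$. We may take $K'$ disjoint from $\mathcal C_0\cup\{1\}$.

For a real signed measure $\nu$ on $K$, put

$$G_\nu(z)=\int\frac{t-1}{t-z}\,d\nu(t).$$

Then $G_\nu(1)=\nu(K)$, and $|G_\nu|\le C\|\nu\|$ off $K'$. Lemma 1 gives

$$\nu(K)\le M^{1-h}\|G_\nu\|_{\mathcal C_0}+CM^{-h}\|\nu\|. \tag{10}$$

Let $\mathcal G$ be the convex set of functions

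$$t\mapsto\operatorname{Re}\int_{\mathcal C_0}\frac{t-1}{t-z}\,d\mu(z),$$

where $\mu$ is a complex measure with $\|\mu\|\le M^{1-h}$. We have $\sup_{f\in\mathcal G}\int f\,d\nu=M^{1-h}\|G_\nu\|_{\mathcal C_0}$. By (10) and the Hahn–Banach theorem, the constant function $1$ is within $CM^{-h}$ of $\mathcal G$ in $C(K)$.

Take $M=\sqrt p$, choose a nearly best approximant $f\in\mathcal G$, and put $g=1-f$. Then $g(1)=1$, and $g$ extends holomorphically off $\mathcal C_0$. It satisfies

$$\|g\|_K^2\le Cp^{-h},\qquad\|g\|^2_{\mathbb R\cup\mathcal C_1}\le Cp^{1-h}.$$

In (9), the roots in $K$ contribute at most $Cp^{1-h}$. The exceptional roots and the last term contribute at most $p^{1-h+o(1)}$. Let $h\uparrow1-\omega$. ∎

*Proof of Theorem 2(a).* Fix an integer $k>\kappa/2$. Define a polynomial $P_n$ of degree $k(n-1)$ by

$$P_n(\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^{2k},\qquad\text{and put}\qquad g(t)=P_n\Big(\frac{t^2-1}{t^2+1}\Big).$$

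The poles $\pm\mathrm i$ lie in $\mathcal O_H$ by Lemma 2(ii), so (9) applies with $\mathcal C_0=\{\pm\mathrm i\}$. For $t>1$,

$$g(t)^2\le\min\big\{1,\ (cn^2\min(t-1,1))^{-2k}\big\}.$$

Summation by parts and (3) bound the sum in (9) by $Cpn^{-2\kappa}+p^{3/4}$. Since $|P_n|\le1$ on $[0,1]$, Bernstein's growth inequality gives $\|g\|_{\mathcal C_1}\le C^n$. Take $n=\lfloor c\log p\rfloor$, with $c$ small enough that the last term of (9) is at most $\sqrt p$. ∎

### 4.4 Complex population roots

In this section and the next, population roots may be any positive numbers. For a function $T$ of the sample roots with values in $[-1,1]$, let $m_T(\mathbf t)$ be its mean when the population roots are $\mathbf t$.

Write this mean as a Gaussian integral with $\Gamma_1=\operatorname{diag}(\mathbf t)$ and $\Gamma_2=\mathrm{Id}$. The integral shows that $m_T$ extends to a symmetric holomorphic function on $\{\operatorname{Re}t_i>0\text{ for all }i\}$. Taking absolute values inside it gives only a bound $e^{Cp}$. The next lemma gives a bound independent of $p$.

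**Lemma 5.** *Let $H_0=\sum_{j=1}^sw_j\delta_{x_j}$, with $1\le x_1<\dots<x_s$, $w_j>0$ and $\sum_jw_j\le1$. There is a connected open set $\mathcal S$ of lists of $s$ points in the right half-plane, containing $\mathbf x=(x_1,\dots,x_s)$, with the following properties.*

*(i) Each point of $\mathcal S$ has a neighbourhood on which, for large $p$,*

$$|m_T(\boldsymbol\lambda\cup\mathbf r)|\le C.$$

*The bound is uniform in $T$ and in all lists $\mathbf r$ of $p-s$ positive numbers that contain each $x_j$ at least $w_jp$ times.*

*(ii) Each $\lambda\in\Omega_{H_0}$ belongs to a list in $\mathcal S$ whose other $s-1$ entries lie in $\Omega_{H_0}\cap\mathbb R$.*

*Proof.* If $y_2=0$, set $D_2=0$ throughout and omit the terms with $r=2$.

*Step 1: definition of $\mathcal S$.* Let $X=\operatorname{diag}(\mathbf x)$. Let $D=(D_1,D_2)$ be a pair of complex symmetric $s\times s$ matrices in the convex domain

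$$\|D_1\|^2+\|D_2\|^2<1. \tag{11}$$

Put $A_1=X^{1/2}(\mathrm{Id}+D_1)X^{1/2}$ and $A_2=\mathrm{Id}+D_2$. Let $\operatorname{sp}(D)$ be the list of eigenvalues of $A_2^{-1}A_1$. Each eigenvalue has the form $v^*A_1v/v^*A_2v$, so its argument is at most $\arcsin\|D_1\|+\arcsin\|D_2\|<\pi/2$ in absolute value.

The map $\operatorname{sp}$ is open. To see this, add $A_2^{1/2}\operatorname{diag}(z)A_2^{1/2}$ to $A_1$. The list becomes the spectrum of $A_2^{-1/2}A_1A_2^{-1/2}+\operatorname{diag}(z)$. By Gershgorin's theorem this depends properly on $z\in\mathbb C^s$, as in the additive inverse eigenvalue problem [9]. It is therefore an open map of $z$.

For $\eta\in(-1,1)^s$, put $E=\operatorname{diag}(\eta)$ and

$$\Psi(D_r,\eta)=-\log|\det(\mathrm{Id}-D_rE\bar D_rE)|,\qquad\phi(u)=-\log(1-u).$$

Call $D$ *admissible* if (11) holds and, for some $\theta\in(0,1)$,

$$\sum_ry_r^{-1}\Psi(D_r,\eta)\le\theta\sum_jw_j\phi(\eta_j^2)\qquad\text{for all }\eta. \tag{12}$$

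The power series for $\log\det$ gives, locally in $D$,

$$|\Psi(D_r,\eta)|\le C|\eta|^2,\qquad|\Psi(D_r,\eta)-\Psi(D_r',\eta)|\le C\|D_r-D_r'\|\,|\eta|^2. \tag{13}$$

So the admissible pairs form an open set. Let $\mathcal S$ be the image under $\operatorname{sp}$ of its component containing $0$.

*Step 2: proof of (i).* Let $\Lambda=\operatorname{diag}(\mathbf x\cup\mathbf r)$ and $p_j=\lceil w_jp\rceil$. For each $j$ independently, choose a uniform unit vector in a fixed $p_j$-dimensional subspace of the $x_j$-eigenspace of $\Lambda$. Let $V$ be the $p\times s$ matrix with these columns, and consider

$$\Gamma_1=\Lambda^{1/2}(\mathrm{Id}+VD_1V^T)\Lambda^{1/2},\qquad\Gamma_2=\mathrm{Id}+VD_2V^T .$$

Let $\mathcal L_V$ be the ratio of the corresponding Gaussian density of the $n_1+n_2$ observations to the density at $D=0$. Write $\mathbb E_0$ for expectation at $D=0$. For real $D$ the population roots are $\operatorname{sp}(D)\cup\mathbf r$, so

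$$m_T(\operatorname{sp}(D)\cup\mathbf r)=\mathbb E_0[T\mathcal L_V]. \tag{14}$$

Both sides are holomorphic in $D$. Hence (14) holds throughout the domain (11).

Let $V'$ be an independent copy of $V$. Then $V^TV'=\operatorname{diag}(\eta)$, where the $\eta_j^2$ are independent $\mathrm{Beta}(\frac12,\frac{p_j-1}2)$ variables. Since $\|D_r\|<1$ implies $\operatorname{Re}(\mathrm{Id}+D_r)^{-1}\succ\frac12\mathrm{Id}$, the following Gaussian integral converges absolutely, and

$$\big|\mathbb E_0[\mathcal L_V\overline{\mathcal L_{V'}}]\big|=\exp\Big(\sum_r\frac{n_r}2\Psi(D_r,\eta)\Big).$$

Average (14) over $V$ and apply the Cauchy–Schwarz inequality. By (12) and (13), near an admissible pair there is $\theta'<1$ such that, for large $p$,

$$|m_T(\operatorname{sp}(D)\cup\mathbf r)|^2\le\prod_j\mathbb E\,(1-\eta_j^2)^{-\theta'p_j/2}=\prod_j\frac{\mathrm B\big(\frac12,\frac{(1-\theta')p_j-1}2\big)}{\mathrm B\big(\frac12,\frac{p_j-1}2\big)},$$

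where $\mathrm B$ is the beta function. The right side tends to $(1-\theta')^{-s/2}$. Since $\operatorname{sp}$ is open, (i) follows.

*Step 3: an admissible pair for $\lambda$.* If $\lambda=x_j$, the list $\mathbf x$ proves (ii). Otherwise put $\rho=\rho_{H_0}(\lambda)>1$ and $c_r=y_r/\rho<1$. Choose $u\in\mathbb C^s$ with $u_j^2=w_j/(\bar\lambda-x_j)$, and set

$$D_1=c_1X^{1/2}uu^TX^{1/2},\qquad D_2=-c_2\bar\lambda\,uu^T. \tag{15}$$

These matrices have rank at most one, so $\Psi(D_r,\eta)=\phi(Q_r)$, where

$$Q_1=\Big(c_1\sum_j\frac{w_jx_j\eta_j}{|\lambda-x_j|}\Big)^2,\qquad Q_2=\Big(c_2\sum_j\frac{w_j|\lambda|\eta_j}{|\lambda-x_j|}\Big)^2 .$$

Since the kernel (2) has norm $\rho$, we have $\sum_rQ_r/c_r\le\sum_jw_j\eta_j^2$. At $\eta=(1,\dots,1)$ we have $Q_r=\|D_r\|^2$, so this inequality gives (11).

The function $\phi$ is increasing and convex, with $\phi(0)=0$. Therefore

$$\sum_r\frac{\phi(Q_r)}{y_r}\le\frac1\rho\sum_r\phi(Q_r/c_r)\le\frac1\rho\,\phi\Big(\sum_jw_j\eta_j^2\Big)\le\frac1\rho\sum_jw_j\phi(\eta_j^2).$$

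So $D$ is admissible, and so is every point of the segment from $0$ to $D$. Hence $\operatorname{sp}(D)\in\mathcal S$.

*Step 4: the spectrum of this pair.* Write the Perron eigenvector of $M_{H_0}(\lambda)$ as $(\sqrt{y_1},\sqrt{y_2}\,\xi/|\lambda|)$ with $\xi>0$. Put

$$\sigma_j=\frac{w_j(c_1x_j+c_2\xi)}{|\lambda-x_j|^2}>0,\qquad\chi(\zeta)=\sum_j\frac{\sigma_jx_j}{\zeta-x_j}.$$

The eigenvector equations read

$$\sum_j\sigma_jx_j=1,\qquad|\lambda|^2\sum_j\sigma_j=\xi .$$

If $y_2=0$, the second equation defines $\xi$. The function $\chi$ has exactly one zero $\mu_j$ in each interval $(x_j,x_{j+1})$.

For the nonzero vector $v=(\zeta-X)^{-1}(c_1X+c_2\xi)u$, we compute

$$\begin{aligned}u^TXv&=\sum_j\sigma_jx_j\frac{\lambda-x_j}{\zeta-x_j}=1+(\lambda-\zeta)\chi(\zeta),\\ \zeta\,u^Tv&=\zeta\sum_j\sigma_j\frac{\lambda-x_j}{\zeta-x_j}=\lambda\sum_j\sigma_j+(\lambda-\zeta)\chi(\zeta).\end{aligned} \tag{16}$$

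It follows that

$$(\zeta A_2-A_1)v=c_1(1-u^TXv)\,Xu+c_2(\xi-\bar\lambda\zeta\,u^Tv)\,u=(\zeta-\lambda)\chi(\zeta)\,(c_1X+c_2\bar\lambda)u .$$

For nonreal $\lambda$ this exhibits $s$ distinct eigenvalues, so

$$\operatorname{sp}(D)=(\lambda,\mu_1,\dots,\mu_{s-1}).$$

The same identity holds for real $\lambda$ by continuity.

Finally, let $\mu$ be a zero of $\chi$. The Cauchy–Schwarz inequality, applied to (16) at $\zeta=\mu$, gives

$$\sum_j\sigma_jx_j\Big|\frac{\lambda-x_j}{\mu-x_j}\Big|^2\ge1,\qquad\mu^2\sum_j\sigma_j\Big|\frac{\lambda-x_j}{\mu-x_j}\Big|^2\ge\xi .$$

These inequalities say that $M_{H_0}(\mu)e\ge\rho e$ entrywise, where $e=(\sqrt{y_1},\sqrt{y_2}\,\xi/\mu)$. Hence $\rho_{H_0}(\mu)\ge\rho>1$, which proves (ii). ∎

### 4.5 Indistinguishable priors

The companion roots $\mu_j$ depend on $\lambda$, and may fall in the forbidden gap between $1$ and $K$. We first supply finitely many such roots, and then remove them by analytic continuation. Let $\mathcal A$ be the space of functions holomorphic on the right half-plane and real on $(0,\infty)$.

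**Proposition 6.** *Let $H_0$ be as in Lemma 5, and let $\mathcal C\subset\Omega_{H_0}$ be compact. For each $p$, let $\mathbf r$ be a list of $p-N$ positive numbers containing each $x_j$ at least $w_jp+\sqrt p$ times. Let $\pi_0,\pi_1$ be probability measures on $\mathcal C\cap\mathbb R$. Here $N$, $\pi_0$ and $\pi_1$ may depend on $p$. Suppose that*

$$N\Big|\int f\,d(\pi_1-\pi_0)\Big|\le\varepsilon_p\|f\|_{\mathcal C}\quad\text{for all }f\in\mathcal A,\qquad\varepsilon_p\to0. \tag{17}$$

*Let $\Pi_k$ complete $\mathbf r$ with $N$ independent draws from $\pi_k$. Then the total variation distance between the laws of the sample roots under $\Pi_0$ and $\Pi_1$ tends to zero.*

*Proof.* By Lemma 5 and compactness, we can cover $\mathcal C$ by finitely many discs $U_a$ with the following property. For each $a$ there is a list $\boldsymbol\mu_a$ of $s-1$ points of $\Omega_{H_0}\cap\mathbb R$ such that the bound of Lemma 5(i) holds at $\lambda\cup\boldsymbol\mu$, for all $\lambda\in U_a$ and all $\boldsymbol\mu$ near $\boldsymbol\mu_a$.

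By Lemma 5(ii) again, each entry of each $\boldsymbol\mu_a$ belongs to a real list in $\mathcal S$. Choose one such list for each entry, and call these lists $\boldsymbol\lambda_1^*,\dots,\boldsymbol\lambda_m^*$. Their number $m$ does not depend on $p$.

Fix any sequence of statistics $T=T_p$ with $|T|\le1$. Replace $m$ copies of $\mathbf x$ in $\mathbf r$ by lists $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_m$. Let $F_p(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_m)$ be the resulting difference between the averages of $m_T$ under $\pi_1^{\otimes N}$ and $\pi_0^{\otimes N}$. We must show that $F_p(\mathbf x,\dots,\mathbf x)\to0$.

First let each $\boldsymbol\lambda_b$ be real and near $\boldsymbol\lambda_b^*$. Change the $N$ draws from $\pi_0$ to $\pi_1$ one at a time. With the other roots fixed, $m_T$ is a function $f\in\mathcal A$ of the root being changed. For every $a$, the other roots contain a list near $\boldsymbol\mu_a$, and in addition at least $w_jp$ copies of each $x_j$. By the symmetry of $m_T$, we get $|f|\le C$ on every $U_a$. So (17) gives $|F_p|\le C\varepsilon_p\to0$.

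Now fix such $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_{m-1}$, and regard $F_p$ as a function of $\boldsymbol\lambda_m\in\mathcal S$. It is holomorphic, and by Lemma 5(i) it is locally bounded uniformly in $p$. By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly.

Any such limit vanishes on the real lists near $\boldsymbol\lambda_m^*$, and therefore on the complex lists near it. Since $\mathcal S$ is connected, the limit vanishes identically. Thus

$$F_p(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_{m-1},\mathbf x)\to0.$$

Repeat this argument for $\boldsymbol\lambda_{m-1},\dots,\boldsymbol\lambda_1$ in turn. ∎

### 4.6 Proofs of the lower bounds

*Proof of Theorem 1(c).* Fix $0<h<\omega$. Choose a compact $\mathcal C\subset\Omega_H$, with $1$ in its interior, such that $B$ hits $K$ before leaving that interior with probability at least $h$. Lemma 1 with $M=p$ gives

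$$|f(1)|\le p^{1-h}\|f\|_{K\cap\mathcal C}+p^{-h}\|f\|_{\mathcal C},\qquad f\in\mathcal A .$$

By the Hahn–Banach theorem, the functional $f\mapsto f(1)$ is a sum of two functionals, each dominated by one of these two seminorms. The first is integration against a real signed measure $\nu$ on $K\cap\mathcal C$.

Testing with $f=1$ shows that $|\nu(K)-1|\le p^{-h}$. After adding a point mass of at most this size in $K\cap\mathcal C$, we have

$$\nu(K)=1,\qquad\|\nu\|\le2p^{1-h},\qquad\Big|f(1)-\int f\,d\nu\Big|\le2p^{-h}\|f\|_{\mathcal C}.$$

Write $\nu=\nu_+-\nu_-$ and $b=\nu_+(K)\in[1,2p^{1-h}]$. Put

$$\pi_0=\frac{\nu_+}b,\qquad\pi_1=\frac{\delta_1+\nu_-}b,\qquad N=\Big\lfloor\frac{b\,p^h}{\log p}\Big\rfloor=o(p).$$

Both $\pi_0$ and $\pi_1$ are probability measures, and (17) holds with $\varepsilon_p=2/\log p$.

By Lemma 2(i), there are $\delta>0$ and a finitely supported probability measure $H'$ on $\{1\}\cup K$, as close to $H$ as we wish, such that $\mathcal C\subset\Omega_{H_0}$ for $H_0=(1-\delta)H'$. Let $\mathbf r$ consist of the atoms of $H'$, with each atom $x$ appearing $(p-N)H'(\{x\})+O(1)$ times. Proposition 6 applies. Under either prior, $H_p$ is within $o(1)$ of $H'$ in total variation.

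Under $\Pi_0$ the rank is a constant $q_p$. Under $\Pi_1$, the difference $q_p-q$ is binomial with mean $N/b\sim p^h/\log p$. Condition $\Pi_1$ on this difference being at least half its mean, an event whose probability tends to one. Finally, let $h\uparrow\omega$ and $H'\to H$ sufficiently slowly with $p$. ∎

*Proof of Theorem 2(b).* By the argument of Remark 3, it suffices to construct indistinguishable priors when $n_2=\infty$. Take $H_0=\frac12H(\{1\})\delta_1$, so that $\Omega_{H_0}$ is a disc about $1$. Decrease $\delta_0$ until $\mathcal C=\{|z-1|\le2\delta_0\}$ lies in this disc.

Let $\pi_0$ have density proportional to $(t-1)^{\kappa-1}$ on $(1,1+\delta_0)$. Choose $\varepsilon>0$ with $H-\varepsilon\pi_0\ge0$, and put $N=\lfloor\varepsilon p\rfloor$. Let $\mathbf r$ consist of $p-N$ equally spaced quantiles of $H-\varepsilon\pi_0$.

Let $\pi_1$ be the Gauss–Radau quadrature rule for $\pi_0$ with $n=\lceil\log p\rceil$ nodes, one of them at $1$. This is a probability measure on $[1,1+\delta_0]$ that matches the moments of $\pi_0$ through order $2n-2$. Its weight at $1$ is the Jacobi Christoffel number

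$$\pi_1(\{1\})=\binom{n+\kappa-1}{n-1}^{-2}\ge cn^{-2\kappa}.$$

Taylor expansion about $1$ and Cauchy's estimates give (17) with $\varepsilon_p=8p\,4^{-n}\to0$. So Proposition 6 applies.

Under $\Pi_0$ the rank is a constant $q_p$. Under $\Pi_1$ it is at most $q_p-cp(\log p)^{-2\kappa}$ with probability tending to one. A valid bound $\tilde q$ therefore lies below this value with probability at least $1-\alpha_0-o(1)$ under $\Pi_1$, and hence also under $\Pi_0$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, under $\Pi_0$ the distribution functions of $H_p$ and $H$ differ by at most $p^{-1/4}/2$ with probability tending to one. Such parameters satisfy Assumption 2 and (3). For each $p$, choose one at which the probability of the shortfall is at least its average over this event. ∎
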